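# A Short Proof of Superlinear Convergence of Proximal Newton-Like Methods to Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Wright proved that a damped, inexact proximal Newton-like method for generalized equations in Hilbert space converges $Q$-superlinearly under a Hölderian error bound, even when the Jacobian is singular, nonsymmetric, and only Hölder continuous. We give a short, self-contained proof with the same hypotheses and the same order of convergence. Both the new iterate and a nearby solution have small residual in the Newton subproblem, and any two such points are close. A single comparison between the true and subproblem residuals, applied at these two points, then gives the theorem. The same estimates give short proofs of their results on convergence of the iterates, line search, and uniformly continuous Jacobians.

## 1. Introduction

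Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be continuously differentiable, and let $B:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone. We study the generalized equation

$$0\in (A+B)(x),\tag{1.1}$$

whose solution set $\mathcal S$ is assumed nonempty. The resolvent $P:=(\mathrm{Id}+B)^{-1}$ is single-valued, defined everywhere, and nonexpansive. Put

$$R(u):=u-P\big(u-A(u)\big),\qquad r(u):=\|R(u)\|,\qquad d(u):=\operatorname{dist}(u,\mathcal S).\tag{1.2}$$

The function $r$ is continuous and its zero set is $\mathcal S$, so $\mathcal S$ is closed.

Two assumptions are made on a set $V:=\{u\mid r(u)\le\epsilon\}$ with $\epsilon>0$. The first is a Hölderian error bound: for some $\kappa,q>0$,

$$d(u)\le\kappa\, r(u)^q,\qquad\forall u\in V.\tag{1.3}$$

The second concerns smoothness: for some $L,\zeta\ge0$ and $p\in(0,1]$,

$$\|A(u)-A(v)\|\le L\|u-v\|,\qquad \|\nabla A(u)-\nabla A(v)\|\le\zeta\|u-v\|^p,\qquad\forall u,v\in V.\tag{1.4}$$

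The map $A$ need not be monotone, and $\mathcal S$ need not be convex or bounded.

The method of Lee and Wright [7] has parameters $c>0$, $\nu,K\ge0$, and $\theta\ge\rho\ge0$. At the iterate $x_t$, it selects a linear operator $J_t$ with $\langle J_tw,w\rangle\ge0$ for all $w$, not necessarily symmetric, and sets

$$H_t:=\mu_t\,\mathrm{Id}+J_t,\qquad \mu_t:=c\,r(x_t)^\rho,\qquad\text{where }\ \|J_t-\nabla A(x_t)\|\le K\,r(x_t)^\theta.\tag{1.5}$$

The subproblem is (1.1) with $A(u)$ replaced by the affine model $A(x_t)+H_t(u-x_t)$. Its residual is

$$\hat R_t(u):=u-P\big(u-A(x_t)-H_t(u-x_t)\big),\qquad \hat r_t(u):=\|\hat R_t(u)\|,\tag{1.6}$$

and the next iterate is any point with

$$\hat r_t(x_{t+1})\le\nu\, r(x_t)^{1+\rho}.\tag{1.7}$$

The method stops if it reaches $\mathcal S$, so we assume $r(x_t)>0$ whenever a step is taken.

The main theorem of [7], numbered 2.3 there, states that $r(x_t)$ and $d(x_t)$ converge to zero $Q$-superlinearly, with an explicit order, for a range of $p$, $q$, and $\rho$. Our purpose is to prove it more simply.

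### 1.1. Related Works

For nondegenerate regularized optimization, Byrd et al. [3, Section 4] and Lee et al. [6, Section 3.4] analyzed inexact proximal Newton methods through the residual map of the subproblem, building on the Newton approximations of Facchinei and Pang [4, Chapter 7]. They showed that this map approximates the true residual map and is strongly monotone. These are the closest predecessors of our argument, but they rely on a symmetric, uniformly positive definite Hessian. In place of strong monotonicity we use Lemma 2.1, a two-point form of the error bound of Pang [11, Theorem 3.1], proved by the same classical computation.

For nonisolated solutions, Yamashita and Fukushima [13] bounded the Levenberg–Marquardt step by evaluating the subproblem objective at a nearest solution. We borrow this idea and apply it to $\hat r_t$. The general plan of bounding the step, then bounding the new residual, and then invoking the error bound appears in their work and in the framework of Fischer [5].

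Yue et al. [14] and Mordukhovich et al. [10] treated degenerate convex regularized optimization with a Lipschitz Hessian, and Liu et al. [8] treated a nonconvex class. Lee and Wright [7] extended the step estimates of [14, 10] to (1.1). Their proof analyzes the linearization twice. The first analysis compares perturbed inclusions for $H_t+B$ at a solution and at the shifted point $x_{t+1}-\hat R_t(x_{t+1})$, and produces a four-term bound on the step. The second works with residuals and, after substitution of the first, produces eight terms that are then compared with one another.

The December 2026 revision of [7] keeps this structure. It also uses approximate projections onto $\mathcal S$ and shows that $V$ contains a ball of fixed radius around each solution. We use both devices. Our citations follow the numbering of the February version.

### 1.2. Contributions

The theorems below are due to Lee and Wright. Our contribution is the proofs.

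1. We prove [7, Theorem 2.3] in full from one elementary inequality and one linearization estimate. The inequality holds for arbitrary pairs of points, so it applies directly to the inexact iterate and a solution, and the separate perturbation analysis of the step is no longer needed. The damping, Jacobian error, Taylor remainder, and inexactness are all controlled by one length $h_t$. The three conditions of the theorem are read off from the resulting bound $\mu_th_t+h_t^{1+p}$.
2. The $R$-superlinear variant, convergence of the iterates, and the uniformly continuous case [7, Theorems 2.4 and 2.5, Corollary A.1] follow in a few lines each.
3. We also reprove the line search theorem [7, Theorem 3.3]. The same inequality shows that the search directions are bounded. In the convex setting of that theorem, this replaces the three-subsequence argument of [7, Lemma 3.2] by one telescoping sum.

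### 1.3. Notation

We abbreviate $r_t:=r(x_t)$ and $d_t:=d(x_t)$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the constants in (1.3)–(1.7). The phrase "$r_t$ is small" means that $r_t$ is below a positive threshold depending only on those constants. Neither $C$ nor the threshold depends on $t$ or on the location of $x_t$. In Section 3, constants may also depend on the line search parameters and the initial objective gap.

### 1.4. Organization

Section 2.1 contains the entire proof of the main theorem, and Section 2.2 draws two consequences. Section 3 treats the line search. Appendix A covers uniformly continuous Jacobians.

## 2. Local Convergence

### 2.1. Superlinear Convergence

We first show that two points with small subproblem residual are close to each other.

**Lemma 2.1.** *For all $u,v\in\mathcal H$,*

$$\mu_t\|u-v\|\le(1+\|H_t\|)\big(\hat r_t(u)+\hat r_t(v)\big).$$

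*Proof.* Let $w:=u-v$ and $e:=\hat R_t(u)-\hat R_t(v)$. In (1.6), the two arguments of $P$ differ by $w-H_tw$ and the two values differ by $w-e$. Since $a-P(a)\in B(P(a))$ for every $a$, monotonicity of $B$ gives $\langle e-H_tw,\,w-e\rangle\ge0$. Hence

$$\mu_t\|w\|^2\le\langle H_tw,w\rangle\le\langle e,\,w+H_tw\rangle\le(1+\|H_t\|)\,\|e\|\,\|w\|.$$

Finally, $\|e\|\le\hat r_t(u)+\hat r_t(v)$. ∎

We can now prove the main theorem.

**Theorem 2.2** ([7, Theorem 2.3]). *Assume (1.3) and (1.4), let $\{x_t\}$ satisfy (1.5)–(1.7), and suppose that*

$$s:=\min\big\{(1+\rho)q,\ (1+p)q,\ (q+pq-\rho)(1+p)\big\}-1>0.\tag{2.1}$$

*If $r_0$ is small, then $r_t$ and $d_t$ converge to zero, and for all $t$,*

$$r_{t+1}\lesssim r_t^{1+s},\qquad d_{t+1}\lesssim d_t^{1+s}.\tag{2.2}$$

*Proof.* Let $r_t$ be small. By (1.3), $d_t$ is then small too, and we may assume $r_t,d_t\le1$. Choose $z\in\mathcal S$ with $\|x_t-z\|\le2d_t$, and let $N$ be the open ball of radius $\epsilon/(L+2)$ around $z$. Then $x_t\in N$.

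Nonexpansiveness of $P$ gives $r(u)=\|R(u)-R(z)\|\le(L+2)\|u-z\|$ for $u\in V$. Thus $r$ never equals $\epsilon$ on the connected set $N$, and so $N\subset V$. In particular $\|\nabla A(x_t)\|\le L$. Together with (1.3) and (1.5), these facts give

$$r_t\lesssim d_t\lesssim r_t^q,\qquad \|H_t-\nabla A(x_t)\|\lesssim\mu_t,\qquad\|H_t\|\lesssim1.\tag{2.3}$$

For $u\in N$, nonexpansiveness of $P$ and the mean value inequality for $A-H_t$ on the segment $[x_t,u]\subset V$ yield

$$|r(u)-\hat r_t(u)|\le\|A(u)-A(x_t)-H_t(u-x_t)\|\lesssim\mu_t\|u-x_t\|+\|u-x_t\|^{1+p}.\tag{2.4}$$

By (2.3), we have $d_t^{\rho/q}\lesssim\mu_t\lesssim d_t^\rho$. Define

$$h_t:=d_t+\mu_t^{-1}d_t^{1+p}\lesssim d_t+d_t^{1+p-\rho/q}.\tag{2.5}$$

This length tends to zero with $r_t$, because (2.1) implies $q+pq>\rho$.

Since $r(z)=0$, (2.4) at $u=z$ gives $\hat r_t(z)\lesssim\mu_th_t$. The test (1.7) gives $\hat r_t(x_{t+1})\lesssim\mu_tr_t\lesssim\mu_th_t$ as well. By Lemma 2.1, $\|x_{t+1}-z\|\lesssim h_t$. Hence $x_{t+1}\in N$ for small $r_t$, and (2.4) also applies at $u=x_{t+1}$. We obtain

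$$\|x_{t+1}-x_t\|\lesssim h_t,\qquad r_{t+1}\lesssim\mu_th_t+h_t^{1+p}.\tag{2.6}$$

By (2.5) and the definition of $s$,

$$\mu_th_t+h_t^{1+p}\lesssim d_t^{1+\rho}+d_t^{1+p}+d_t^{(1+p-\rho/q)(1+p)}\lesssim d_t^{(1+s)/q}\lesssim r_t^{1+s}.\tag{2.7}$$

This proves the first estimate in (2.2) and shows that $r_{t+1}\le r_t/2$ for small $r_t$. In particular $x_{t+1}\in V$, so (1.3), (2.6), and (2.7) give $d_{t+1}\lesssim r_{t+1}^q\lesssim d_t^{1+s}$. By induction, if $r_0$ is small, these estimates hold for every $t$ and $r_t\le2^{-t}r_0$. ∎

We record two features of this proof for later use. The estimates concern a single step, from any point with small residual to any point that passes (1.7). Also, the derivation of (2.6) used (2.1) only through the inequality $q+pq>\rho$.

### 2.2. $R$-Superlinear Convergence and Convergence of the Iterates

Expressing $h_t$ in terms of $r_t$ gives the second parameter range of [7].

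**Theorem 2.3** ([7, Theorem 2.4]). *In Theorem 2.2, replace (2.1) by*

$$\bar s:=\min\big\{(1+p)q,\ (q+pq-\rho)(1+p),\ \rho+q,\ 1+\rho\big\}-1>0.$$

*If $r_0$ is small, then $r_t\to0$ with $r_{t+1}\lesssim r_t^{1+\bar s}$, and $d_t\to0$ $R$-superlinearly.*

*Proof.* Again $q+pq>\rho$, so (2.6) holds for small $r_t$. From (1.3),

$$h_t\lesssim r_t^q+r_t^{q+pq-\rho}.\tag{2.8}$$

Therefore

$$r_{t+1}\lesssim r_t^{\rho+q}+r_t^{(1+p)q}+r_t^{(q+pq-\rho)(1+p)}\lesssim r_t^{1+\bar s},$$

and $r_t\le2^{-t}r_0$ by induction. The upper bound $\kappa r_t^q$ on $d_t$ thus converges $Q$-superlinearly to zero. ∎

**Theorem 2.4** ([7, Theorem 2.5]). *Under the hypotheses of Theorem 2.2 or Theorem 2.3, the iterates converge in norm to a point of $\mathcal S$.*

*Proof.* By (2.6), (2.8), and $r_t\le2^{-t}r_0$, the step lengths are summable. The iterates therefore have a limit, at which $r$ vanishes by continuity. ∎

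## 3. The Line Search Strategy for Convex Regularized Optimization

We now consider

$$\min_{x\in\mathcal H}\ F(x):=f(x)+\Psi(x),\tag{3.1}$$

where $\Psi$ is proper, closed, and convex, and $f$ is convex and twice continuously differentiable with $L$-Lipschitz gradient, $L>0$. With $A=\nabla f$ and $B=\partial\Psi$, we have $P=\operatorname{prox}_\Psi$, and $\mathcal S\ne\emptyset$ is the set of minimizers. Let $F^*$ be the optimal value, and denote the proximal gradient step by

$$T(y):=\operatorname{prox}_{\Psi/L}\big(y-L^{-1}\nabla f(y)\big).$$

### 3.1. The Algorithm

The line search method of [7] takes $\beta,\gamma\in(0,1)$, $\nu\in[0,1)$, $\rho\in(0,1]$, and $\delta\ge0$. With $H_t$ symmetric and as in (1.5), it finds $\tilde x_{t+1}=x_t+\tilde p_t$ such that

$$\langle\nabla f(x_t),\tilde p_t\rangle+\tfrac12\langle H_t\tilde p_t,\tilde p_t\rangle+\Psi(\tilde x_{t+1})\le\Psi(x_t),\qquad \hat r_t(\tilde x_{t+1})\le\nu\min\{r_t,r_t^{1+\rho}\}.\tag{3.2}$$

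It then sets $x_{t+1}:=T(x_t+\alpha_t\tilde p_t)$, where $\alpha_t$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$F\big(T(x_t+\alpha\tilde p_t)\big)\le F(x_t)-\gamma\alpha^2\|\tilde p_t\|^{2+\delta}.\tag{3.3}$$

We assume $F(x_0)<\infty$. Otherwise the first trial step is accepted and the analysis starts from $x_1$.

### 3.2. Analysis

The following properties of $T$ are standard; see [2, Lemma 2.3] and [12, Lemma 3]. We include a proof valid in Hilbert space.

**Lemma 3.1.** *For every $y\in\mathcal H$,*

1. $F(T(y))\le F(y)$ *and* $r(y)^2\lesssim F(y)-F^*$;
2. $d(T(y))\le d(y)$, $\ r(T(y))\lesssim r(y)$, *and* $F(T(y))-F^*\lesssim r(y)\,d(y)$.

*Proof.* Put $a:=R(y)$ and $b:=y-T(y)$. Then $a-\nabla f(y)\in\partial\Psi(y-a)$ and $Lb-\nabla f(y)\in\partial\Psi(y-b)$. Monotonicity gives $\|a\|^2+L\|b\|^2\le(1+L)\|a\|\|b\|$, so $r(y)\lesssim\|b\|\lesssim r(y)$. Since $r$ is $(L+2)$-Lipschitz, it follows that $r(T(y))\lesssim r(y)$.

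The point $T(y)$ minimizes the $L$-strongly convex function

$$u\mapsto f(y)+\langle\nabla f(y),u-y\rangle+\tfrac L2\|u-y\|^2+\Psi(u),$$

which lies between $F(u)$ and $F(u)+\frac L2\|u-y\|^2$. Hence, for all $u$,

$$F(T(y))+\tfrac L2\|u-T(y)\|^2\le F(u)+\tfrac L2\|u-y\|^2.$$

Taking $u=y$ proves item 1. Taking for $u$ the projection of $y$ onto the closed convex set $\mathcal S$ gives $\|u-T(y)\|\le d(y)$. Factoring the difference of squares then gives $F(T(y))-F^*\le L\|b\|\,d(y)$. ∎

Global convergence requires neither (1.3) nor Hölder continuity of the Hessian.

**Lemma 3.2.** *Every line search terminates, and $\sum_t r_t^{2+2\rho+\delta}<\infty$.*

*Proof.* Each iterate satisfies $F(x_t)\le F(x_0)$, so $r_t\lesssim1$ by Lemma 3.1. Thus $\mu_t\lesssim1$ and $\|H_t\|\lesssim1$. We have $\hat r_t(x_t)=r_t$ and $\hat r_t(\tilde x_{t+1})\le\nu r_t$ with $\nu<1$. The $(2+\|H_t\|)$-Lipschitz continuity of $\hat r_t$ and Lemma 2.1 therefore give, respectively,

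$$r_t\lesssim\|\tilde p_t\|,\qquad\|\tilde p_t\|\lesssim r_t^{1-\rho}\lesssim1.$$

For $\alpha\in(0,1]$, Lemma 3.1, Lipschitz continuity of $\nabla f$, convexity of $\Psi$, and (3.2) yield, as in [7],

$$F\big(T(x_t+\alpha\tilde p_t)\big)-F(x_t)\le F(x_t+\alpha\tilde p_t)-F(x_t)\le\tfrac\alpha2(L\alpha-\mu_t)\|\tilde p_t\|^2.$$

So (3.3) holds once $\alpha\le\mu_t/(L+2\gamma\|\tilde p_t\|^\delta)$. Since $\mu_t$ and $\|\tilde p_t\|$ are bounded, we get $\alpha_t\gtrsim\mu_t$. Now (3.3) gives $r_t^{2+2\rho+\delta}\lesssim F(x_t)-F(x_{t+1})$, and we sum over $t$. ∎

Next we need a growth condition, which [7] obtains from [9, Theorem 3.4]. We give the familiar variational argument (compare [1]), with a proximal step in place of Ekeland's principle.

**Lemma 3.3.** *If (1.3) holds, then $d(x)^{1+1/q}\lesssim F(x)-F^*$ whenever $d(x)\le1$.*

*Proof.* We may assume $0<\Delta:=F(x)-F^*<\infty$. Let

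$$\lambda:=4\Delta/d(x)^2,\qquad u:=\operatorname{prox}_{F/\lambda}(x),\qquad v:=\lambda(x-u)\in\partial F(u).$$

The subgradient inequality gives $\lambda\|x-u\|^2\le\Delta$, that is, $\|x-u\|\le d(x)/2$. Hence $d(u)\ge d(x)/2$. Since $u=P(u-\nabla f(u)+v)$, we also have $r(u)\le\|v\|$. By (1.3),

$$\min\Big\{\epsilon,\ \Big(\frac{d(x)}{2\kappa}\Big)^{1/q}\Big\}\le r(u)\le\|v\|\le\frac{2\Delta}{d(x)},$$

which proves the claim. ∎

**Theorem 3.4** ([7, Theorem 3.3]). *Assume (1.3), (1.4), and (2.1). Suppose that the algorithm generates an infinite sequence with $\|\tilde p_t\|^{2+\delta}=o(d_t^{1+1/q})$. Then, for all large $t$, we have $\alpha_t=1$ and*

$$d_{t+1}\lesssim d_t^{1+s},\qquad r_{t+1}\lesssim r_t^{1+s},\qquad F(x_{t+1})-F^*\lesssim\big(F(x_t)-F^*\big)^{1+s}.$$

*The condition on $\tilde p_t$ holds whenever $2+\delta\ge(1+p)(1+q)$.*

*Proof.* By Lemma 3.2 and (1.3), $r_t\to0$ and $d_t\to0$. The point $y:=\tilde x_{t+1}$ passes (1.7). For large $t$, the single-step estimates of Section 2.1 therefore give

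$$r(y)\lesssim d_t^{(1+s)/q}\lesssim r_t^{1+s},\qquad d(y)\lesssim d_t^{1+s}.\tag{3.4}$$

By Lemma 3.1,

$$F(T(y))-F^*\lesssim d_t^{(1+s)(1+1/q)}.\tag{3.5}$$

Thus $F(T(y))-F^*+\gamma\|\tilde p_t\|^{2+\delta}=o(d_t^{1+1/q})$. By Lemma 3.3, this quantity is eventually at most $F(x_t)-F^*$, which is (3.3) with $\alpha=1$. Hence $x_{t+1}=T(y)$. The first two rates follow from (3.4) and Lemma 3.1, and the third from (3.5) and Lemma 3.3.

Finally, (2.6) and (2.7) give $\|\tilde p_t\|^{1+p}\lesssim d_t^{(1+s)/q}$ for large $t$, whatever the value of $\delta$. Raising this bound to the power $1+q$ proves the last assertion. ∎

## 4. Conclusions

The local theory of Lee and Wright rests on two properties of the subproblem residual. It approximates the true residual, and its sublevel set at height $\eta$ has diameter $O(\eta/\mu_t)$. A nearby solution and the new iterate both lie in such a set with $\eta=O(\mu_th_t)$. This gives the step and residual bounds (2.6), from which the local rates follow by substitution.

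## Appendix A. Uniformly Continuous Jacobians

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and subadditive, and suppose that it vanishes exactly at $0$. Constants and thresholds may now depend on $\omega$.

**Corollary A.1** ([7, Corollary A.1]). *Assume (1.3) with $q=1$, and (1.4) with $\omega(\|u-v\|)$ in place of $\|u-v\|^p$. Run the method with*

$$\mu_t=c\,\omega(r_t),\qquad\|J_t-\nabla A(x_t)\|\le K\omega(r_t),\qquad\hat r_t(x_{t+1})\le\nu\,\omega(r_t)\,r_t.$$

*If $r_0$ is small, then $r_{t+1}=o(r_t)$, $d_{t+1}=o(d_t)$, and the iterates converge in norm to a point of $\mathcal S$.*

*Proof.* Take $z$ and $N$ as in the proof of Theorem 2.2. The bounds (2.3) hold with $q=1$, and (2.4) becomes

$$|r(u)-\hat r_t(u)|\lesssim\big(\mu_t+\omega(\|u-x_t\|)\big)\|u-x_t\|,\qquad\forall u\in N.$$

Since $\omega(nr_t)\le n\,\omega(r_t)$ for positive integers $n$, the right-hand side is $\lesssim\mu_tr_t$ whenever $\|u-x_t\|\lesssim r_t$.

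Taking $u=z$ and using the stopping test, we get $\hat r_t(z)+\hat r_t(x_{t+1})\lesssim\mu_tr_t$. Lemma 2.1 gives $\|x_{t+1}-z\|\lesssim r_t$, so $x_{t+1}\in N$ and $\|x_{t+1}-x_t\|\lesssim r_t$. Taking $u=x_{t+1}$ now gives $r_{t+1}\lesssim\omega(r_t)\,r_t$.

By induction, $r_t\le2^{-t}r_0$. Hence $r_{t+1}=o(r_t)$, and $d_{t+1}=o(d_t)$ by (2.3). The step lengths are summable, so the iterates converge to a zero of $r$. ∎
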